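# A NORMAL MAXIMUM PRINCIPLE WITHOUT CONSTRAINT QUALIFICATIONS FOR CONVEX CONTROL PROBLEMS WITH NONREGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We obtain necessary and sufficient optimality conditions, in normal form, for control problems with linear dynamics, convex cost, and arbitrary convex mixed and endpoint constraints. The data are merely measurable in time. No rank, Slater or controllability hypothesis is made. The conditions form a maximum principle with measures, written for the pure state constraints that the problem implies. The new ingredient is a matrix weight $M(t)$ whose kernel records the linear equations satisfied by all admissible states at time $t$. The costate $p$ may be unbounded, but $Mp$ has bounded variation, and jump conditions are imposed at countably many times. In general the weight and the implied constraints are defined through the trajectories of the system. We make the conditions explicit for time-invariant linear problems with fixed initial state, free final state and all constraints active.

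**Keywords:** Optimal control, nonregular mixed constraints, maximum principle, normality, convex duality.

## 1. INTRODUCTION

This paper is about the problem

$$
(P)\quad\begin{cases}
\text{Minimize } J(x,u)=l_0(x(0))+l_1(x(1))+\displaystyle\int_0^1L(t,x(t),u(t))\,dt\\
\text{subject to}\\
\qquad \dot x(t)=A(t)x(t)+B(t)u(t)\quad\text{a.e.}\\
\qquad (x(t),u(t))\in S(t)\quad\text{a.e.}\\
\qquad x(0)\in C_0,\quad x(1)\in C_1,
\end{cases}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^k$, and the costs and sets are convex. Endpoint data that couple $x(0)$ with $x(1)$ are brought to this form by appending a constant state equal to $x(0)$. We set

$$H(t,x,u,p)=p\cdot(A(t)x+B(t)u)-L(t,x,u).$$

The basic instance is the linear problem (L), in which $L=0$, the matrices $A$ and $B$ are integrable, and

$$S(t)=\{(x,u):Dx+Eu\le0\}$$

with $D$ and $E$ constant.

For regular mixed constraints the maximum principle holds with an absolutely continuous costate (Clarke and de Pinho, 2010). De Pinho, Ferreira and Fontes (n.d.) studied (L) when all constraints are active and $E$ is rank deficient. They extracted pure state constraints from the mixed ones and obtained necessary conditions with measures. They left nondegeneracy open. The difficulty is real: if the initial state is fixed, a unit mass at $t=0$ with zero cost multiplier satisfies their conditions, whatever the cost.

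Necessary conditions are available for general smooth nonregular problems. They use either measures, in the tradition of Dubovitskii and Milyutin (Dmitruk and Osmolovskii, 2022), or finitely additive set functions (Becerril and de Pinho, 2021). These conditions can also degenerate. The known remedies are constraint qualifications. See (Ferreira and Vinter, 1994; Arutyunov and Aseev, 1997) for pure state constraints and (Becerril and Cortez, 2026) for one nonregular mixed inequality.

For convex problems, costates of bounded variation are obtained under interiority or Slater-type hypotheses (Rockafellar, 1972; Becerril and Hermosilla, 2022). Without qualifications one has conditions on sequences of approximate multipliers (Thibault, 1997; Moreira and de Oliveira, 2026), which need not converge.

We give an exact maximum principle for (P) that needs no qualification. Let $X(t)$ be the set of states taken at time $t$ by admissible processes, and let

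$$V(t)=\operatorname{span}\,(X(t)-X(t)).\tag{1}$$

The equations of the affine hull of $X(t)$ are pure state constraints implied by the problem. We prove that, once they are taken into account, every minimizer satisfies a maximum principle with cost multiplier one. The conditions are also sufficient, so they cannot degenerate.

There are two obstacles. The dimension of $V(t)$ may drop on a Cantor set of positive measure, and the costate may fail to be integrable near every point of that set. We handle both with an absolutely continuous matrix function $M$ whose range is $V(t)$. The adjoint equation is then a single equation between finite measures for the product $Mp$.

Three ideas are borrowed. Using implicit equalities to dispense with qualifications is classical in convex programming (Ben-Israel *et al.*, 1981; Borwein and Wolkowicz, 1981). Constructing prices one time at a time by finite-dimensional separation comes from discrete-time growth theory (Weitzman, 1973; McKenzie, 1986). The decomposition along a closed set and its gaps comes from the theory of the Denjoy integral (Saks, 1937). To our knowledge, the weighted adjoint equation and the resulting characterization of optimality are new.

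The result has two limits. Convexity of the set of processes is essential to the proof. Also, we give no general algorithm for finding $V(t)$, and Example 3.7 shows that abnormal multipliers need not reveal it.

Section 2 contains the hypotheses and definitions. Section 3 states and discusses the results, and Section 4 proves them.

## 2. PRELIMINARIES

The symbols $N_C$, $\partial$ and $\operatorname{ri}$ denote the normal cone, subdifferential and relative interior of convex analysis. The pseudoinverse of a matrix $M$ is $M^+$. Neighborhoods and open sets of times are relative to $[0,1]$.

We use the measurable selection theorem in the following form (Castaing and Valadier, 1977, Theorems III.22 and III.23). If $\Gamma\subset[0,1]\times\mathbb R^N$ is $\mathcal L\times\mathcal B$ measurable, then its projection on $[0,1]$ is Lebesgue measurable, and $\Gamma$ has a measurable selection on that projection.

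Functions of bounded variation are defined at every point and are not normalized. We write $d^c\psi$ for the nonatomic part of the measure $d\psi$.

**Lemma 2.1.** Let $\psi$ have bounded variation on $[s,t]$. Let $Z\subset[s,t]$ be a closed set containing $s$ and $t$, with complementary intervals $(a_i,b_i)$. Then

$$\psi(t)-\psi(s)=d^c\psi(Z)+\sum_i[\psi(b_i)-\psi(a_i)]+{\sum}'[\psi(\tau+)-\psi(\tau)]+{\sum}''[\psi(\tau)-\psi(\tau-)].$$

Here $\sum'$ runs over the points of $Z$ that are limits of $Z$ from the right, and $\sum''$ over those that are limits from the left. In particular, if $\psi$ vanishes on a closed set, then the restriction of $d^c\psi$ to that set is zero.

**Proof.** The increment of $\psi$ over an interval is the $d^c\psi$ measure of the interval plus the sum of the one-sided jumps within it. Apply this to $[s,t]$ and to each $[a_i,b_i]$, and subtract. All the series converge absolutely. For the last assertion, apply the formula between any two points of the closed set. □

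The following hypotheses are in force throughout.

**H1.** $A$ and $B$ are Lebesgue measurable. Each $S(t)$ is convex, and the graph of $S$ is $\mathcal L\times\mathcal B$ measurable.

**H2.** $L$ is real valued and $\mathcal L\times\mathcal B$ measurable, and $L(t,\cdot,\cdot)$ is convex on $S(t)$. For $i=0,1$, the set $C_i$ is convex and $l_i$ is a real convex function on $C_i$.

**H3.** The negative part of $L(\cdot,x(\cdot),u(\cdot))$ is integrable along every solution of the differential equation and the mixed constraint on a compact subinterval of $[0,1]$.

In a solution, $x$ is absolutely continuous and $u$ is measurable. H3 only excludes the value $-\infty$ for the integral, and it holds if $L\ge0$.

A *process* is such a solution with integrable running cost. Processes on a given interval form a convex set, and processes on adjacent intervals can be concatenated when their states match. A process is *admissible* if it is defined on $[0,1]$ and meets the endpoint constraints. We assume that an admissible process exists.

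Given an admissible reference process $(\bar x,\bar u)$, we write for any process

$$\xi=x-\bar x,\qquad \Delta L(t)=L(t,x(t),u(t))-L(t,\bar x(t),\bar u(t)).$$

A *weight* is an absolutely continuous function $M$ on $[0,1]$, with symmetric $n\times n$ matrix values, such that $V(t)\subset\operatorname{Im}M(t)$ for all $t$. It is *exact* if equality holds for all $t$. The identity matrix is always a weight. An *$M$-process* is a process with $\xi(t)\in\operatorname{Im}M(t)$ on its whole interval. Every admissible process is an $M$-process.

The *local state constraint* is the convex set

$$\Omega(t)=\operatorname{cl}\{x(t):(x,u)\text{ is an }M\text{-process defined on a neighborhood of }t\}.$$

It contains $X(t)$. It is determined by the dynamics, $S$, $L$ and the affine sets $\bar x+\operatorname{Im}M$ arbitrarily near $t$.

Let $S_M(t)$ be the set of $(y,w)\in S(t)$ such that $y\in\Omega(t)$ and, for some $\eta,\zeta\in\mathbb R^n$,

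$$y-\bar x(t)=M(t)\eta,\qquad A(t)y+B(t)w-\dot{\bar x}(t)=\dot M(t)\eta+M(t)\zeta.\tag{2}$$

Condition (2) is the constraint $\xi\in\operatorname{Im}M$ together with its first derivative. We also set

$$U_d=\{t:\operatorname{rank}M(t)\ge d\},\qquad Z_d=U_d\setminus U_{d+1}.$$

The sets $U_d$ are open.

An *$M$-costate* consists of Borel functions $p,q,\gamma:[0,1]\to\mathbb R^n$ and a finite, nonnegative, nonatomic Borel measure $\mu$ such that $\pi=Mp$ has bounded variation on $[0,1]$ and

$$d^c\pi=(\dot Mp+Mq)\,dt+M\gamma\,d\mu,\tag{3}$$

both densities being integrable. Its *jump set* $\Theta$ consists of the discontinuity points of $\pi$ and the endpoints of the components of $U_0,\dots,U_n$. This set is countable.

**Lemma 2.2.** Let $M$ be a weight and $t_0\in Z_d$. There are a compact interval $I\subset U_d$, which is a neighborhood of $t_0$, and an absolutely continuous matrix function $R$ on $I$ such that $MR$ is the orthogonal projection onto $\operatorname{Im}M$ on the closed set $Z=I\cap Z_d$. Moreover:

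a. $\dot M(t)\ker M(t)\subset\operatorname{Im}M(t)$ for almost every $t\in[0,1]$.

b. Every $M$-process satisfies $(x(t),u(t))\in S_M(t)$ almost everywhere.

c. Given an $M$-costate and an $M$-process, put $\eta=R\xi$. On the part of $Z$ where the process is defined,

$$p\cdot\xi=\pi\cdot\eta,\qquad d^c(\pi\cdot\eta)=(q\cdot\xi+p\cdot\dot\xi)\,dt+\gamma\cdot\xi\,d\mu.\tag{4}$$

**Proof.** Choose an $n\times d$ matrix $R_0$ such that $G=MR_0$ is injective at $t_0$, and hence on an interval $I$ around $t_0$. Put $R=R_0(G^TG)^{-1}G^T$, with $R=0$ if $d=0$. Then $MR$ is the orthogonal projection onto $\operatorname{Im}G$, which equals $\operatorname{Im}M$ on $Z$. Countably many such sets $Z$ cover $[0,1]$.

Put $Q=\mathrm{Id}-MR$. Since $QM=0$ on $Z$,

$$Q\dot M=-\dot QM\quad\text{a.e. on }Z.\tag{5}$$

This gives (a). On $Z$ we have $\xi=M\eta$, so $\dot\xi=\dot M\eta+M\dot\eta$ almost everywhere on $Z$. This gives (b). Finally,

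$$d^c(\pi\cdot\eta)=\eta\cdot d^c\pi+\pi\cdot\dot\eta\,dt,$$

and (c) follows from (3) and the symmetry of $M$. □

## 3. MAIN RESULTS

**Theorem 3.1.** Assume H1–H3. There is an exact weight $M$, independent of $l_0$ and $l_1$, with the following property. An admissible process $(\bar x,\bar u)$ is a minimizer for (P) if and only if there is an $M$-costate $(p,q,\gamma,\mu)$ such that:

i. For almost every $t$, the pair $(\bar x(t),\bar u(t))$ maximizes $q(t)\cdot y+H(t,y,w,p(t))$ over $(y,w)\in S_M(t)$.

ii. $\gamma(t)\in N_{\Omega(t)}(\bar x(t))$ for $\mu$-almost every $t$.

iii. For each $t\in\Theta$ and each $M$-process defined on a neighborhood of $t$,

$$\limsup_{\tau\downarrow t}p(\tau)\cdot\xi(\tau)\le p(t)\cdot\xi(t)\le\liminf_{\tau\uparrow t}p(\tau)\cdot\xi(\tau).$$

At $t=0$ only the first inequality is required, and at $t=1$ only the second.

iv. $\bar x(0)$ minimizes $l_0(y)-p(0)\cdot y$ over $C_0\cap(\bar x(0)+\operatorname{Im}M(0))$, and $\bar x(1)$ minimizes $l_1(y)+p(1)\cdot y$ over $C_1\cap(\bar x(1)+\operatorname{Im}M(1))$.

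These conditions are sufficient for every weight, exact or not.

On an open interval where $X(t)$ has nonempty interior, $M$ is invertible and the conditions take their familiar form. There $p$ has locally bounded variation, (2) is void, and (3) reads

$$d^cp=q\,dt+\gamma\,d\mu.$$

Condition (i) combines the adjoint inclusion with the Weierstrass condition, and (iii) says that the jumps of $p$ are normal to $\Omega(t)$.

For (L), on such an interval, $\Omega(t)$ is the polyhedron $\{y:Dy+Ew\le0\text{ for some }w\}$. Indeed, an interior point of this polyhedron is interior to a simplex contained in it. Interpolating feasible controls at the vertices gives an affine feedback, and hence a process through the point. The normals to the polyhedron have the form $D^T\rho$ with $\rho\ge0$ and $E^T\rho=0$. These are hidden state constraints of the kind found by de Pinho, Ferreira and Fontes.

The theorem has a quantitative form that does not require a minimizer to exist. Say that (i)–(iv) *hold with error $\varepsilon$* if there are nonnegative $h\in L^1(dt)$, $g\in L^1(\mu)$ and nonnegative numbers $j^\pm(t)$, $e_0$, $e_1$ with

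$$\int h\,dt+\int g\,d\mu+\sum_{t\in\Theta}(j^+(t)+j^-(t))+e_0+e_1\le\varepsilon,$$

such that:

- the pair $(\bar x(t),\bar u(t))$ is within $h(t)$ of the supremum in (i), almost everywhere;
- $\gamma(t)\cdot(y-\bar x(t))\le g(t)$ for all $y\in\Omega(t)$, $\mu$-almost everywhere;
- the two inequalities in (iii) hold within $j^+(t)$ and $j^-(t)$, respectively;
- the two points in (iv) are within $e_0$ and $e_1$ of the respective infima.

**Theorem 3.2.** Assume H1–H3. The weight in Theorem 3.1 can be chosen so that, for every admissible $(\bar x,\bar u)$ and every $\varepsilon\ge0$,

$$J(\bar x,\bar u)\le\inf(P)+\varepsilon$$

if and only if some $M$-costate satisfies (i)–(iv) with error $\varepsilon$. The "if" part holds for every weight.

Thus, when $\inf(P)$ is finite, the least possible error is attained and equals $J(\bar x,\bar u)-\inf(P)$. This is strong duality with dual attainment.

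For polyhedral constraints, the restriction (2) can be absorbed in the costate.

**Corollary 3.3.** Assume H1–H3. Let $S(t)=\{(x,u):D(t)x+E(t)u\le c(t)\}$ with $D,E,c$ measurable, and let $L(t,\cdot,\cdot)$ be convex on $\mathbb R^n\times\mathbb R^k$. Then Theorem 3.1 remains true with (i) replaced by:

i′. There is a measurable $r\le0$ such that, almost everywhere,

$$(q+A^Tp+D^Tr,\ B^Tp+E^Tr)\in\partial L(t,\bar x,\bar u),\qquad r\cdot(D\bar x+E\bar u-c)=0.$$

If also the sets $C_i$ are polyhedral and the functions $l_i$ are finite and convex on $\mathbb R^n$, then (iv) can be replaced by:

iv′. $p(0)\in\partial l_0(\bar x(0))+N_{C_0}(\bar x(0))$ and $-p(1)\in\partial l_1(\bar x(1))+N_{C_1}(\bar x(1))$.

This covers (L) with convex endpoint data, with no assumption on the rank of $E$ or on which constraints are active.

The necessary part also applies to a weak local minimizer of (L) with convex endpoint sets and a locally Lipschitz endpoint cost $l$. Intersect $S(t)$ with a small cube centered at $(\bar x(t),\bar u(t))$. The endpoint pairs of the localized problem form a convex set. The Clarke directional derivative of $l$ at the optimal pair is nonnegative toward each point of this set. By the minimax theorem, the process minimizes a linear cost given by one element of the Clarke subdifferential. Corollary 3.3 then applies to the localized problem with this cost.

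Next we take (L) with constant $A$ and $B$ and all constraints active. Here everything can be computed from the matrices. Put

$$
\begin{aligned}
\mathcal K(\lambda)&=\{y:\ \lambda y=Ay+Bw,\ Dy+Ew\le0\text{ for some }w\},\\
V_*&=\bigcap_{\lambda_0}\operatorname{span}\bigcup_{\lambda\ge\lambda_0}\mathcal K(\lambda),\\
Y&=\{y\in V_*:\ Ay+Bw\in V_*,\ Dy+Ew\le0\text{ for some }w\}.
\end{aligned}
$$

Let $\Pi$ be the orthogonal projection onto $V_*$.

**Theorem 3.4.** Consider (L) with $A,B$ constant, $x(0)$ fixed, $x(1)$ free, and $l_1$ finite and convex. Let $(\bar x,\bar u)$ be admissible, with $D\bar x+E\bar u=0$ almost everywhere. Then $V(t)=V_*$ for $0<t\le1$. The process is a minimizer if and only if there exist

- a right continuous $p:(0,1]\to V_*$ of locally bounded variation,
- measurable functions $p^\perp$ and $r$ with $p^\perp(t)\in V_*^\perp$ and $r(t)\le0$,
- a locally finite vector measure $\nu$ on $(0,1]$ with values in $V_*\cap N_Y(0)$,

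such that

$$
\begin{aligned}
dp&=-\Pi\,[A^T(p+p^\perp)+D^Tr]\,dt+d\nu\quad\text{on }(0,1],\\
0&=B^T(p+p^\perp)+E^Tr\quad\text{a.e.},\\
-p(1)&\in\Pi\,\partial l_1(\bar x(1)).
\end{aligned}\tag{6}
$$

The following examples explain the form of Theorem 3.1.

**Example 3.5 (the weight is needed).** This is a variant of the classical degenerate examples with state constraints; compare (Arutyunov and Aseev, 1997). Let $Z\subset[0,1]$ be any closed nowhere dense set containing $0$ and $1$. Define a $C^\infty$ function $\varphi$ by $\varphi=0$ on $Z$ and

$$\varphi(t)=\exp\Big(-\frac1{(t-a)(b-t)}\Big)$$

on each complementary interval $(a,b)$. Minimize $\int_0^1\dot\varphi u\,dt$ subject to

$$\dot x=\varphi u,\qquad |u|\le1,\qquad 0\le x\le\varphi^2.$$

Take $M=\varphi$ and $\mu=0$. Put $p=\dot\varphi/\varphi$ and $q=\dot p$ off $Z$, and $p=q=0$ on $Z$. Then $\pi=\dot\varphi$ and $q\le0$, and $|px|\le\varphi|\dot\varphi|$ along every process. So (i)–(iv) hold for the zero process, which is therefore optimal.

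With cost multiplier $\lambda$, stationarity in $u$ requires $p\varphi=\lambda\dot\varphi$. If $\lambda>0$, then $p$ is not integrable near any point of $Z$. Hence every multiplier rule with a bounded costate is abnormal here.

**Example 3.6 (the jump conditions are needed).** Minimize $x(1)$ subject to $\dot x=u$, $tu=x$ and $|u|\le1$. The admissible arcs are $x=ct$ with $|c|\le1$, so the zero process is not optimal. Yet $M=t$, $\mu=0$, and $p=-1/t$, $q=1/t^2$ for $t>0$, satisfy every condition except (iii) at $t=0$.

**Example 3.7 (abnormal multipliers do not reveal $V$).** Minimize $-x_1(1)$ subject to

$$\dot x_1=x_2,\quad\dot x_2=u,\quad x_1\ge0,\quad u\ge0,\quad x_1u\ge x_2^2,\quad x(0)=0.$$

The function $\log x_1$ is convex on each interval where $x_1>0$, so it is bounded below there. Hence only the zero process is admissible, and $V(t)=\{0\}$.

Suppose $p$ has locally bounded variation on $(0,1]$ and satisfies the unweighted conditions there, with $p(1)=(\lambda,0)$ and $\lambda\ge0$. Then $p\cdot x$ is nonincreasing along every process. For each real $\sigma$, the arc $e^{\sigma t}(1,\sigma)$ belongs to a process. So $e^{\sigma t}(p_1+\sigma p_2)$ is nonincreasing and nonnegative for every $\sigma$. Nonnegativity forces $p_2=0$. Letting $\sigma\to\infty$ then gives $p_1=0$ on $(0,1]$ and $\lambda=0$.

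Thus there is no nontrivial multiplier on $(0,1]$, even if it is allowed to be unbounded near $0$. In particular, Theorem 3.1 cannot be obtained by successively adjoining the equalities exposed by such multipliers, as in finite-dimensional facial reduction.

## 4. PROOFS OF THE MAIN RESULTS

Theorem 3.1 is the case $\varepsilon=0$ of Theorem 3.2. We prove sufficiency first, then construct the weight and the costate.

### 4.1 Sufficiency

Let $M$ be any weight, and let (i)–(iv) hold with error $\varepsilon$. Let $\Lambda$ be the nondecreasing function with $\Lambda(0)=0$ and $d^c\Lambda=h\,dt+g\,d\mu$, whose only jumps are the right and left jumps $j^+(t)$ and $j^-(t)$ at $t\in\Theta$. For an admissible $(x,u)$ put

$$F(t)=p(t)\cdot\xi(t)-\int_0^t\Delta L\,d\tau-\Lambda(t).\tag{7}$$

By (iii),

$$\limsup_{\tau\downarrow t}F(\tau)\le F(t)\le\liminf_{\tau\uparrow t}F(\tau)\qquad(t\in\Theta).\tag{8}$$

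We show, by descending induction on $d$, that $F$ is nonincreasing on the closure of each component of $U_d$. The set $U_{n+1}$ is empty. Assume the claim for $d+1$.

Let $t_0\in Z_d$, and take $I$, $Z$ and $\eta$ from Lemma 2.2. The function

$$\psi(t)=\pi(t)\cdot\eta(t)-\int_0^t\Delta L\,d\tau-\Lambda(t)$$

has bounded variation on $I$, is continuous off $\Theta$, and equals $F$ on $Z$. Apply Lemma 2.1 between two points of $Z$. Every term on the right is nonpositive:

- On $Z$ we have $d^c\psi\le0$, by (4), (i), (ii) and Lemma 2.2(b).
- Each complementary interval is a component of $U_{d+1}$. So $\psi(b_i)-\psi(a_i)=F(b_i)-F(a_i)\le0$.
- The remaining one-sided jumps of $\psi$ can be computed along $Z$, where $\psi=F$. They vanish off $\Theta$ and are nonpositive on $\Theta$ by (8).

Thus $F$ is nonincreasing on $Z$. Now let $s<t$ be any points of $I$. If $[s,t]$ misses $Z$, the induction hypothesis gives $F(t)\le F(s)$. Otherwise, split $[s,t]$ at its first and last points in $Z$, and use the induction hypothesis on the two outer pieces. So $F$ is nonincreasing on $I$.

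It follows that $F$ is nonincreasing near every point of $U_d$, and hence on every component. By (8) this extends to the closures, which completes the induction.

For $d=0$ we obtain $F(1)\le F(0)$, that is,

$$\int_0^1\Delta L\,dt\ge p(1)\cdot\xi(1)-p(0)\cdot\xi(0)-\Lambda(1).$$

Adding the two inequalities in (iv) gives

$$J(x,u)-J(\bar x,\bar u)\ge-\Lambda(1)-e_0-e_1\ge-\varepsilon.\qquad\square$$

### 4.2 The weight and the costate

Choose admissible processes $(x_i,u_i)$, $i\ge0$, whose arcs are uniformly dense among the admissible arcs. Put

$$\delta_i=x_i-x_0,\qquad K_i=1+\|x_i\|_\infty+\|\dot x_i\|_1+\|L(\cdot,x_i,u_i)\|_1,$$

$$M(t)=\sum_{i\ge1}2^{-i}K_i^{-2}\,\delta_i(t)\delta_i(t)^T.\tag{9}$$

The series converges in $W^{1,1}$. The range of $M(t)$ is the span of the vectors $\delta_i(t)$, which is $V(t)$. So $M$ is an exact weight. It depends neither on $l_0,l_1$ nor on the reference process.

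Fix an admissible $(\bar x,\bar u)$. It is enough to treat $\varepsilon=J(\bar x,\bar u)-\inf(P)<\infty$.

**Proposition 4.1.** There are a function $p$ with $p(t)\in V(t)$ for all $t$, a nondecreasing function $\Lambda$ with $\Lambda(0)=0$, and numbers $e_0,e_1\ge0$ such that:

a. $e_0+\Lambda(1)+e_1=\varepsilon$, and (iv) holds within $e_0$ and $e_1$.

b. For every $M$-process on an interval $[a,b]$, the function $F$ in (7), with the integral taken from $a$, is nonincreasing on $[a,b)$. If $b=1$, it is nonincreasing on $[a,b]$.

**Proof.** Add two fictitious times, $-1$ and $2$, at which $p$ and all variations $\xi$ are zero. For $t_1<t_2$ in $\{-1\}\cup[0,1]\cup\{2\}$, a *path from $t_1$ to $t_2$* is an $M$-process on $[t_1,t_2]\cap[0,1]$. If this interval is a single time $t$, a path is a point of $\bar x(t)+V(t)$. We require $x(0)\in C_0$ if $t_1=-1$, and $x(1)\in C_1$ if $t_2=2$.

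The *excess* $\kappa$ of a path is $\int\Delta L$, plus $l_0(x(0))-l_0(\bar x(0))$ if $t_1=-1$, plus $l_1(x(1))-l_1(\bar x(1))$ if $t_2=2$. Once $p(t_1)$ and $p(t_2)$ are defined, put

$$W(t_1,t_2)=\sup\{p(t_2)\cdot\xi(t_2)-p(t_1)\cdot\xi(t_1)-\kappa\},$$

the supremum being over paths from $t_1$ to $t_2$. Then $W\ge0$ and $W(-1,2)=\varepsilon$. Splitting paths at an intermediate time gives

$$W(t_1,t_2)\le W(t_1,s)+W(s,t_2).\tag{10}$$

*Inserting one time.* Suppose $W(t_1,t_2)<\infty$ and $t_1<s<t_2$. We claim that $p(s)\in V(s)$ can be chosen to give equality in (10). For $y\in V(s)$ define

$$
\begin{aligned}
f_1(y)&=\inf\{\kappa+p(t_1)\cdot\xi(t_1):\text{ paths from }t_1\text{ to }s,\ \xi(s)=y\},\\
f_2(y)&=\inf\{\kappa-p(t_2)\cdot\xi(t_2):\text{ paths from }s\text{ to }t_2,\ \xi(s)=y\}.
\end{aligned}
$$

These functions are convex. By concatenation, $f_1+f_2\ge-W(t_1,t_2)$ wherever both are less than $+\infty$. Restrictions of admissible processes are paths, so both functions are finite on $X(s)-\bar x(s)$. By (1), this convex set has nonempty interior in $V(s)$.

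Hence $f_1$ and $f_2$ are proper, and their domains have a common interior point. Fenchel's duality theorem (Rockafellar, 1970, Theorems 7.2 and 31.1) gives $p(s)\in V(s)$ with

$$\sup_y\,[p(s)\cdot y-f_1(y)]+\sup_y\,[-p(s)\cdot y-f_2(y)]=-\inf(f_1+f_2)\le W(t_1,t_2).$$

The left side is $W(t_1,s)+W(s,t_2)$, which proves the claim.

*Inserting countably many times.* Let $T\subset[0,1]$ be a countable set that contains $0$ and $1$, a dense subset of each $Z_d$, and every point of $Z_d$ that is isolated from the right in $Z_d$. Insert the points of $T$ one after another, each between its current neighbors.

At every stage, the sum of $W$ over consecutive pairs is $\varepsilon=W(-1,2)$. Together with (10), this forces equality in (10) for all triples in $T\cup\{-1,2\}$. Put

$$e_0=W(-1,0),\qquad e_1=W(1,2),\qquad\Lambda(0)=0,\qquad\Lambda(t)=W(0,t)\quad(0<t\in T).$$

Then (a) holds, and each $F$ is nonincreasing on $T\cap[a,b]$.

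*The remaining times.* Let $t\in Z_d\setminus T$. Then $t$ is a limit from the right of points of $T\cap Z_d$. Define $\Lambda(t)$ as the right limit of $\Lambda$ along $T$.

Choose $d$ admissible variations that form a basis of $V(t)$ at time $t$. They also form a basis of $V(s)$ for $s\in Z_d$ near $t$. For each of them $F$ is monotone and bounded on $T$, so $p(s)\cdot\xi(s)$ converges as $s\downarrow t$ in $T$. Since $p(s)\in V(s)$, the vector $p(s)$ converges along $T\cap Z_d$ to an element of $V(t)$. Call it $p(t)$.

For every $M$-process with $a\le t<b$, the value $F(t)$ is now a limit from the right of values of $F$ on $T$. This proves (b). □

**Proposition 4.2.** The function $p$ is part of an $M$-costate $(p,q,\gamma,\mu)$ with $\mu$ singular.

**Proof.** Let $F_i$ be the function (7) for $(x_i,u_i)$, and let $\xi_i=x_i-\bar x$. Below, $K$ denotes constants independent of $i$. The function $F_i$ is monotone on $[0,1]$, and

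$$|F_i(0)|+|F_i(1)|\le KK_i.\tag{11}$$

By (7), the supremum norm and total variation of $p\cdot\xi_i$ are at most $KK_i$. The same then holds for $p\cdot\delta_i=p\cdot\xi_i-p\cdot\xi_0$. Therefore

$$\pi=Mp=\sum_i2^{-i}K_i^{-2}(p\cdot\delta_i)\,\delta_i$$

has bounded variation, and $p=M^+\pi$ is Borel.

Write $d^c\pi=\dot\pi\,dt+\chi\,d\mu$, where $\mu$ is the total variation of the singular part of $d^c\pi$. Take $Z$ and $Q$ from Lemma 2.2 and its proof. Since $Q\pi=0$ on $Z$, Lemma 2.1 and (5) give, on $Z$,

$$Q\chi=0\quad\mu\text{-a.e.},\qquad Q\dot\pi=-\dot QMp=Q\dot Mp\quad\text{a.e.}$$

So $\chi$ and $\dot\pi-\dot Mp$ lie in $\operatorname{Im}M$, almost everywhere for the respective measures. Equation (3) holds with Borel versions of

$$q=M^+(\dot\pi-\dot Mp),\qquad\gamma=M^+\chi.\qquad\square$$

### 4.3 Necessity

Let $h$ and $g$ be the densities of the absolutely continuous parts of $d^c\Lambda$ with respect to $dt$ and $\mu$. Let $j^\pm$ be the one-sided jumps of $\Lambda$. Since $\mu$ is singular, Proposition 4.1(a) shows that the total error is at most $\varepsilon$. Conditions (iii) and (iv), with these errors, follow at once from Proposition 4.1.

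Take any $M$-process on $[a,b]$. By Proposition 4.1(b), the function $p\cdot\xi$ has locally bounded variation on $[a,b)$. It agrees with $\pi\cdot\eta$ on each set $Z$ of Lemma 2.2. Hence Lemma 2.1 and (4) give

$$d^c(p\cdot\xi)=(q\cdot\xi+p\cdot\dot\xi)\,dt+\gamma\cdot\xi\,d\mu.$$

Define

$$\mathcal E(t,y,w)=h(t)-q(t)\cdot(y-\bar x(t))-H(t,y,w,p(t))+H(t,\bar x(t),\bar u(t),p(t)).$$

This function is convex on $S(t)$. The inequality $d^cF\le0$ yields, for every $M$-process,

$$\mathcal E(t,x(t),u(t))\ge0\quad\text{a.e.},\qquad\gamma\cdot\xi\le g\quad\mu\text{-a.e.}\tag{12}$$

For each interval with rational endpoints, choose countably many $M$-processes whose arcs are uniformly dense among those of all $M$-processes on that interval. Call the resulting countable family $\mathcal F$. For $0<t<1$, the states at time $t$ of the members defined near $t$ are dense in $\Omega(t)$. Applying the second inequality in (12) to $\mathcal F$ proves (ii) with error $g$.

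It remains to prove (i) with error $h$. We must pass from the pairs $(x(t),u(t))$ realized by processes to all pairs in $S_M(t)$.

**Proposition 4.3.** For almost every $t$, we have $\mathcal E(t,\cdot,\cdot)\ge0$ on $S_M(t)$.

**Proof.** Discard a null set so that, at each remaining $t\in(0,1)$, Lemma 2.2(a) holds and every member of $\mathcal F$ defined near $t$ satisfies the dynamics and lies in $S_M(t)$.

Suppose that $\mathcal E(t,y,w)<0$ at such a time, for some $(y,w)\in S_M(t)$. The affine hull of $\Omega(t)$ is $\bar x(t)+V(t)$, and some member of $\mathcal F$ has its state in $\operatorname{ri}\Omega(t)$. Moving $(y,w)$ slightly toward that member, we may assume that $y\in\operatorname{ri}\Omega(t)$.

Let $d=\dim V(t)$. There are members $(x^0,u^0),\dots,(x^d,u^d)$ of $\mathcal F$ whose states at time $t$ are the vertices of a $d$-simplex with $y$ in its relative interior. Thus

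$$y=\sum_i\sigma_ix^i(t),\qquad\sigma_i>0,\qquad\sum_i\sigma_i=1.\tag{13}$$

Both $(y,w)$ and $\sum_i\sigma_i(x^i(t),u^i(t))$ satisfy (2), with the same state. By Lemma 2.2(a), their velocities differ by an element of $V(t)$. So there are numbers $\omega_i$ with

$$Ay+Bw=\sum_i\sigma_i\dot x^i+\sum_i\omega_ix^i,\qquad\sum_i\omega_i=0.\tag{14}$$

Choose a small rational $\theta\in(0,1)$, and then a rational probability vector $\alpha^0$ with positive entries close to $\sigma$, so that

$$(1-\theta)\mathcal E(t,y,w)+\theta\max_i\mathcal E(t,x^i(t),u^i(t))<0,\qquad(1-\theta)\sigma_i\le(1-\theta/2)\alpha_i^0.\tag{15}$$

There are only countably many choices of the members, $\theta$ and $\alpha^0$. For each choice, consider the set of $(t,y,w,\sigma,\omega)$ with $t$ in the common interval of the members, $(y,w)\in S(t)$, and (13)–(15) valid. This set is $\mathcal L\times\mathcal B$ measurable.

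If the proposition fails, one of these sets has a projection $G$ of positive measure. Select $(y,w,\sigma,\omega)$ measurably on $G$. Shrink $G$, keeping its measure positive, so that $L(t,y(t),w(t))$ is bounded on $G$ and

$$\int_G|\omega_i|\,dt\le\theta\alpha_i^0/2\quad\text{for every }i.$$

On the common interval of the members define

$$\alpha(t)=\alpha^0+(1-\theta)\int_{G\cap[0,t]}\omega\,d\tau,\qquad x(t)=\sum_i\alpha_i(t)x^i(t).$$

Then $\sum_i\alpha_i=1$ and $\alpha_i\ge(1-\theta/2)\alpha_i^0$. In particular, $x(t)-\bar x(t)\in V(t)$ at every time, whatever the rank of $M(t)$.

Off $G$ put $u=\sum_i\alpha_iu^i$. On $G$, the vector $\beta=(\alpha-(1-\theta)\sigma)/\theta$ is a probability vector by (15), and we define $u$ so that

$$(x,u)=(1-\theta)(y,w)+\theta\sum_i\beta_i(x^i,u^i).\tag{16}$$

The differential equation holds almost everywhere off $G$, where $\dot\alpha=0$. On $G$, (14) gives

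$$\dot x=\sum_i\alpha_i\dot x^i+(1-\theta)\sum_i\omega_ix^i=(1-\theta)(Ay+Bw)+\theta\sum_i\beta_i\dot x^i=Ax+Bu.$$

By convexity and H3, the pair $(x,u)$ is an $M$-process. But (15) and (16) give $\mathcal E(t,x(t),u(t))<0$ almost everywhere on $G$. This contradicts (12). □

Theorems 3.1 and 3.2 are proved.

### 4.4 Proof of Corollary 3.3

Conditions (i′) and (iv′) imply (i) and (iv), so only necessity needs proof. Take the costate constructed above with $\varepsilon=0$.

For almost every $t$, the pair $(\bar x(t),\bar u(t))$ minimizes the finite convex function $\mathcal E(t,\cdot,\cdot)$ over the intersection of three sets: the polyhedron $S(t)$, the affine set defined by (2), and $\Omega(t)\times\mathbb R^k$. A member of $\mathcal F$ gives a point of the first two sets that lies in the relative interior of the third. So the normal cones add (Rockafellar, 1970, Theorem 23.8).

The normals to the affine set are the vectors $(q'+A^Tp',\,B^Tp')$ with

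$$Mp'=0,\qquad\dot Mp'+Mq'=0.\tag{17}$$

We therefore obtain $(p',q')$ satisfying (17), a vector $\gamma'\in N_{\Omega(t)}(\bar x(t))$ and a vector $r\le0$ such that (i′) holds with $p+p'$ in place of $p$ and $q+q'-\gamma'$ in place of $q$.

These conditions define a measurable set, since normality to $\Omega(t)$ can be tested on $\mathcal F$, and membership in $\partial L$ at rational points. Choose Borel selections, equal to zero on the exceptional null set. By (17), adding $(p',q')$ changes neither $\pi$, nor equation (3), nor (iii), nor (iv).

It remains to move $\gamma'$ into the measure. For the processes used in (9), the subgradient inequality in (i′) gives

$$0\le-\gamma'\cdot\xi_i\le\mathcal E(t,x_i,u_i)=-\dot F_i\quad\text{a.e.}$$

By (11), $\|\gamma'\cdot\xi_i\|_1\le KK_i$, so $M\gamma'$ is integrable. Replace $\mu$ by $\mu+dt$. Keep $\gamma$ on a Borel Lebesgue null set carrying the old $\mu$, and use $\gamma'$ elsewhere. Then (3) and (ii) hold for the new data.

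Under the additional hypotheses, the polyhedral sum rule turns (iv) into (iv′) up to elements of $\ker M(0)$ and $\ker M(1)$. These can be absorbed in $p(0)$ and $p(1)$ without affecting the other conditions. □

### 4.5 Proof of Theorem 3.4

The cone $\{(y,Ay+Bw):Dy+Ew\le0\}$ is polyhedral. Write it as $\{(y,v):D'y+E'v\le0\}$. Since all constraints are active, the admissible variations are the absolutely continuous $\xi$ with

$$\xi(0)=0,\qquad D'\xi+E'\dot\xi\le0\quad\text{a.e.}\tag{18}$$

Also, $\mathcal K(\lambda)=\{y:(D'+\lambda E')y\le0\}$.

Intersect $\mathcal K(\lambda)$ with the orthants and apply Cramer's rule. Its generators can then be taken from a finite list of polynomial vectors in $\lambda$. Each vector in the list belongs to $\mathcal K(\lambda)$ either for all large $\lambda$ or for no large $\lambda$. So, for large $\lambda$, the cone has fixed polynomial generators $y^i(\lambda)$, and $V_*$ is the span of their coefficients.

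*Proof that $V_*\subset V(t)$ for $t>0$.* Each component of $(D'+\lambda E')y^i(\lambda)$ is zero or has a negative leading coefficient. For large integers $j$, the function $\xi=y^i(d/dt)\,t^j$ therefore satisfies (18), because the highest derivative dominates on $[0,1]$. Its value is

$$\xi(t)=\sum_m y^i_m\,j(j-1)\cdots(j-m+1)\,t^{j-m},$$

where the $y^i_m$ are the coefficients of $y^i$. For fixed $t>0$, these values span the same space as the $y^i_m$ when $j$ ranges over the large integers.

*Proof that $V(t)\subset V_*$.* Let $\xi$ satisfy (18), and put $\hat\xi(\lambda)=\int_0^1e^{-\lambda t}\xi\,dt$. Integration by parts gives

$$(D'+\lambda E')\hat\xi(\lambda)\le-e^{-\lambda}E'\xi(1).$$

The distance to a polyhedral cone is at most a constant times the violation of its inequalities (Hoffman, 1952). That constant is controlled by the inverses of the nonsingular square submatrices, so here it grows at most polynomially in $\lambda$. Hence, for $z\perp V_*$,

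$$z\cdot\hat\xi(\lambda)=O(\lambda^Ne^{-\lambda})\quad\text{as }\lambda\to+\infty,$$

for some $N$.

Fix $s<1$. The entire function $\int_0^se^{\lambda(s-t)}z\cdot\xi(t)\,dt$ has exponential type. It is bounded on the left half-plane and, by the last estimate, on the positive real axis. By the Phragmén–Lindelöf principle it is constant, and it tends to zero as $\lambda\to-\infty$. So $z\cdot\xi=0$ on $[0,s]$ for every $s<1$, and hence on $[0,1]$.

*The local state constraint.* An $M$-process defined near $t>0$ has $\xi,\dot\xi\in V_*$. So $\xi\in Y$ almost everywhere, and hence everywhere, since $Y$ is closed. In particular $Y$ spans $V_*$.

Conversely, a point of $\operatorname{ri}Y$ is interior, relative to $V_*$, to a simplex in $Y$. Interpolating the controls at its vertices gives an affine feedback, and hence an $M$-process through the point. Therefore $\Omega(t)=\bar x(t)+Y$ for $t>0$.

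*Necessity.* Let $(\tilde p,q,\gamma,\mu)$ and $r$ be given by Corollary 3.3. Put $p=\Pi\tilde p$ and $p^\perp=\tilde p-p$. On $(0,1]$ the weight has constant range $V_*$. So $p=M^+\pi$ has locally bounded variation, and (3) becomes

$$d^cp=\Pi q\,dt+\Pi\gamma\,d\mu.$$

By (iii), the jumps of $p$ lie in $V_*\cap N_Y(0)$. Make $p$ right continuous on $(0,1)$, and let $\nu$ be $\Pi\gamma\,d\mu$ plus these jumps. This gives (6).

*Sufficiency.* Let $(\xi,v)=(x-\bar x,\,u-\bar u)$ be an admissible variation. Delay it by $\delta\in(0,1)$, extending it by zero on $[0,\delta]$. The delayed pair $(\xi^\delta,v^\delta)$ is again an admissible variation, and (6) gives

$$d(p\cdot\xi^\delta)=-r\cdot(D\xi^\delta+Ev^\delta)\,dt+\xi^\delta\cdot d\nu\le0.$$

Since $\xi^\delta$ vanishes near $0$, we obtain $p(1)\cdot\xi(1-\delta)\le0$. Let $\delta\to0$. As $\xi(1)\in V_*$, the last condition in (6) yields

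$$l_1(x(1))-l_1(\bar x(1))\ge-p(1)\cdot\xi(1)\ge0.\qquad\square$$

## 5. REFERENCES

Arutyunov, A. V. and S. M. Aseev (1997). Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints. *SIAM J. Control Optim.* **35**, 930–952.

Becerril, J. A. and K. L. Cortez (2026). Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834.

Becerril, J. A. and M. d. R. de Pinho (2021). Optimal control with nonregular mixed constraints: an optimization approach. *SIAM J. Control Optim.* **59**, 2093–2120.

Becerril, J. and C. Hermosilla (2022). Optimality conditions for linear-convex optimal control problems with mixed constraints. *J. Optim. Theory Appl.* **194**, 795–820.

Ben-Israel, A., A. Ben-Tal and S. Zlobec (1981). *Optimality in Nonlinear Programming: A Feasible Directions Approach*. Wiley, New York.

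Borwein, J. M. and H. Wolkowicz (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.* **83**, 495–530.

Castaing, C. and M. Valadier (1977). *Convex Analysis and Measurable Multifunctions*. Springer, Berlin.

Clarke, F. and M. d. R. de Pinho (2010). Optimal control problems with mixed constraints. *SIAM J. Control Optim.* **48**, 4500–4524.

de Pinho, M. d. R., M. M. A. Ferreira and F. A. C. C. Fontes (n.d.). Optimal control problems with nonregular mixed constraints.

Dmitruk, A. V. and N. P. Osmolovskii (2022). Local minimum principle for an optimal control problem with a nonregular mixed constraint. *SIAM J. Control Optim.* **60**. arXiv:2202.01707.

Ferreira, M. M. A. and R. B. Vinter (1994). When is the maximum principle for state constrained problems nondegenerate? *J. Math. Anal. Appl.* **187**, 438–467.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263–265.

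McKenzie, L. W. (1986). Optimal economic growth, turnpike theorems and comparative dynamics. In: *Handbook of Mathematical Economics*, Vol. III. North-Holland, Amsterdam.

Moreira, R. B. and V. A. de Oliveira (2026). A new constraint qualification for mixed constrained optimal control. arXiv:2605.16021.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

Rockafellar, R. T. (1972). State constraints in convex control problems of Bolza. *SIAM J. Control* **10**, 691–715.

Saks, S. (1937). *Theory of the Integral*. 2nd ed. Monografie Matematyczne, Warsaw.

Thibault, L. (1997). Sequential convex subdifferential calculus and sequential Lagrange multipliers. *SIAM J. Control Optim.* **35**, 1434–1444.

Weitzman, M. L. (1973). Duality theory for infinite horizon convex models. *Management Science* **19**, 783–789.
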